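# What does transparency cost? Optimal shipment fees as an optimal transport problem

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** An online retailer sells earlier shipment dates to Poisson customers and pays a penalty when random capacity makes an order miss its truck. Mohring et al. (2023) propose transparent fees, which depend on the clock but never on the workload. We ask what the best such fees earn and how far they fall behind dynamic pricing. We assume that every customer buys and values time linearly, that revenue is concave in demand, and that the penalty is at least the largest valuation. Performance is the profit lost relative to an uncongested system.

**Methodology/results:** For any number of shipment options and any stable capacity process with a periodic law, the optimal transparent loss equals the value of an optimal transport problem. The independent coupling in that problem bounds the loss of every dynamic policy from below. One integral of quantiles determines the transparent loss within a factor of two. For independent capacity, we obtain an explicit logarithmic law. For Poisson capacity, we also determine the optimal dynamic loss within universal constants: transparent pricing *multiplies* a congestion factor by a logarithmic penalty factor, whereas dynamic pricing *adds* them. These two laws hold up to terms exponentially small in the free-shipment window and, in discrete time, one period's revenue.

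**Managerial implications:** One fee curve prices all shipment dates optimally. With Poisson capacity and a long window, dynamic pricing reduces the loss by a large factor only if paying demand nearly fills capacity and lateness is much more expensive than the marginal sale.

## 1. Introduction

A retailer that sells same-day shipment commits capacity before knowing how much it will have. It can limit this risk by raising fees when the warehouse falls behind. Customers cannot see the warehouse, however, and may find such changes arbitrary. Mohring et al. (2023) therefore study fees that follow a published daily timetable. With two shipment options, they show that optimal fees rise during the day and that profit is supermodular in cumulative express demand.

Their comparisons are between transparent policies, and each policy is evaluated by solving a Markov chain. A retailer choosing between a timetable and dynamic pricing still faces three questions:

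1. **Optimal timetable:** What is the best transparent policy, and what does it earn?
2. **Shipment menu:** What changes when more than two dates are offered?
3. **Price of transparency:** How much better could a workload-dependent policy do?

We study a fulfillment center with Poisson demand and recurring deadlines. Every customer buys and may pay to advance her shipment by whole cycles. Valuations are linear in the number of cycles gained, give a concave revenue curve, and do not exceed the lateness penalty $\beta$. Capacity may depend on the time of day and be correlated over time. Let $J^{\rm tr}$ and $J^{\rm dyn}$ be the least profit per cycle that transparent and dynamic policies lose relative to an uncongested center.

Our main result is an exact formula. For each $v\in[0,\beta]$, consider the constant fee that a monopolist with unit cost $v$ would charge. We construct a random variable $N_v$ whose mean is the expected number of backorders under this fee. Theorem 1 states that

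$$
J^{\rm tr}=\sup_V\ \beta\,\mathbb E[N_V],\qquad J^{\rm dyn}\ge \beta\,\mathbb E[N_{V^\circ}].
$$

Here $V$ and $V^\circ$ are uniform on $[0,\beta]$. The variable $V$ may depend on the process $(N_v)$ in any way, while $V^\circ$ is independent of it. Thus the backlogs of constant policies determine the value of the best time-dependent policy. The proof uses an identity that moves all demand randomness into capacity without changing expected backorders.

The formula answers the first two questions and gives a factor-two quantile formula for general capacity (Theorem 2). It also opens the third question to analysis. For independent capacity, Theorem 3 identifies an explicit logarithmic factor separating $J^{\rm tr}$ from the dynamic lower bound. For Poisson capacity, Theorem 4 gives

$$
J^{\rm tr}\asymp\int_0^\beta\rho_v\left(\frac1{1-\rho_v}\times\ln\frac\beta v\right)dv,
\qquad
J^{\rm dyn}\asymp\int_0^\beta\rho_v\left(\frac1{1-\rho_v}+\ln\frac\beta v\right)dv,
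$$

where $\rho_v$ is the load of customers whose marginal revenue exceeds $v$. The constants are universal. Theorems 3 and 4 carry an explicit additive term that decays exponentially in the free-shipment window. In discrete time, Theorem 3 also carries one period's revenue. Theorems 1 and 2 have no error terms.

We discuss earlier work in §2 and define the model in §3. The results appear in §4, two examples in §5, and conclusions in §6.

## 2. Literature review

### 2.1. Static and dynamic pricing in queues

The closest work is Mohring et al. (2023). Their model is a special case of ours when the penalty is at least the largest valuation, as it is in their experiments. We adopt their idea of describing a policy by cumulative demand.

Bergquist and Elmachtoub (2023) show that one price with an occupancy threshold earns half the optimal dynamic profit in an M/M/1 queue with holding costs. The threshold uses the workload, and they show that it cannot be dropped. Kim and Randhawa (2018) and Qu and Varma (2026) determine the order of the dynamic loss in large systems. These models have no promised dates. Our transparent policies use no workload information at all.

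### 2.2. Lead-time menus and deadlines

Mendelson and Whang (1990) and Afèche (2013) design menus of expected delays. Duenyas and Hopp (1995) and Spearman and Zhang (1999) study promised lead times. Plambeck (2004) and Çelik and Maglaras (2008) treat dynamic multiclass quotation through diffusion approximations. Our dynamic rule shares Plambeck's idea of quoting lead times in proportion to the backlog.

Bitar and Xu (2017) price deadlines for electricity under random supply and earliest-deadline scheduling, with all demand reported at the outset. Our first-order condition resembles their marginal-cost prices and the generalized newsvendor equations of Trietsch (2006).

### 2.3. Mathematical tools

We use the screening argument of Mussa and Rosen (1978), Kantorovich duality (Villani 2009), the Mecke equation (Last and Penrose 2017), and the martingale bounds of Kingman (1970). Maximizing the mean of a process at a random index with a prescribed law goes back to Fernique (1975). The same operation defines maximal-correlation risk measures (Rüschendorf 2006). The one-period case of Lemma 1 is the classical Poisson–gamma identity. To our knowledge, the transport formula for deadline pricing and the resulting loss laws are new.

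## 3. Model

### 3.1. Problem description

**Order fulfillment process.** The center starts empty at time $0$ and has deadlines $d\in\{T,2T,\dots\}$. Orders arrive as a Poisson process of rate $\lambda$. Capacity is an independent, locally finite point process $K$ on $\mathbb R$, with multiple points allowed. Its law is invariant under a shift by $T$. Each capacity unit completes one waiting order or is lost. Orders are processed by earliest promised deadline.

Write $K(s)=K((-s,0])$ for the capacity in the last $s$ time units before a deadline. We assume stability: $\liminf_{s\to\infty}K(s)/s>\lambda$ almost surely, and the expected total backlog at deadlines is bounded.

We call capacity *independent* in either of two cases:

- **Slotted:** $T$ is an integer and i.i.d. amounts appear at integer times. We then set $h=1$.
- **Compound Poisson:** i.i.d. batches appear at Poisson times. We then set $h=0$.

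In these cases, we assume a finite mean rate $\kappa>\lambda$, which ensures stability, and put $\rho=\lambda/\kappa$. *Poisson capacity* means compound Poisson capacity with unit batches.

**Customer choice.** Fix an integer $m\ge1$ and let $H=mT$. An order at time $t$ receives the first deadline after $t+H$ for free. The customer may instead buy one of the $m$ deadlines in $(t,t+H]$.

Customers have i.i.d. ranks $x$, uniform on $[0,1]$, and value each cycle gained at $U(x)$. The function $U$ is continuous, nonnegative and nonincreasing, with $0<U(0)\le\beta$. The revenue curve $R(q)=qU(q)$ is concave, with maximum $R^*$ and right derivative $\psi$. Ties are resolved in the retailer's favor.

For $v\in[0,\beta]$, let
$$\Lambda(v)=\lambda\,\big|\{x:\psi(x)>v\}\big|$$
be the arrival rate of customers with marginal revenue above $v$. Then $\Lambda(\beta)=0$, and Fubini's theorem gives

$$
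\lambda[R^*-R(q)]\ge\int_0^\beta(\Lambda(v)-\lambda q)^+dv,\quad\text{with equality if }\lambda q\le\Lambda(0).\tag{1}
$$

**Shipment policy.** A menu posted at time $t$ induces fractions $q_t(d)$, nondecreasing in $d$. Ranks up to $q_t(d)$ choose deadline $d$ or an earlier one. Any such fractions are implemented by charging

$$
\sum_{d\le d'\le t+H}U(q_t(d'))\tag{2}
$$

for deadline $d$, where the sum runs over deadlines. The expected payment is $\sum_dR(q_t(d))$. No menu inducing the same choices earns more, because the marginal buyer caps each fee increment. We therefore identify a policy with its fractions.

A *dynamic* policy chooses $q_t(d)$ predictably from the history of orders and capacity. A *transparent* policy sets $q_t(d)=q(d-t)$ for a fixed measurable $q:(0,H]\to[0,1]$ with $q(s)\le q(s+T)$.

### 3.2. Performance measures

**Backorders.** Let $A_d(s)$ count orders placed in $(d-s,d)$ and promised by $d$. Orders promised by $d$ have priority over all others, so the number still unprocessed at $d$ is

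$$
B_d=\sup_{0\le s\le d}\{A_d(s)-K((d-s,d])\}.\tag{3}
$$

No scheduling rule leaves fewer. Each of these orders costs $\beta$.

**Profit and loss.** The loss assigned to deadline $d$ is
$$L_d=\mathbb E\int_{(d-H)^+}^d\lambda[R^*-R(q_t(d))]\,dt+\beta\,\mathbb E[B_d].$$
The loss of a policy is $J=\limsup_n n^{-1}\sum_{k\le n}L_{kT}$, and its long-run profit per cycle is $\lambda HR^*-J$. We denote the infima over transparent and dynamic policies by $J^{\rm tr}$ and $J^{\rm dyn}$.

The model of Mohring et al. (2023) has $m=1$, slotted capacity and linear $U$. They keep fees constant within each period. This restriction does not change $J^{\rm tr}$: averaging $q$ within periods preserves the law of (3) and cannot lower revenue.

## 4. Structural properties and the price of transparency

Appendix B contains all proofs. The *demand profile* of a transparent policy is
$$M(s)=\lambda\int_0^{s\wedge H}q(r)\,dr+\lambda(s-H)^+.$$
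It is the mean demand that is due by a deadline and placed at most $s$ time units before it. The second term includes the orders carried over from earlier cycles.

**Definition 1 (Smoothed capacity).** Let $\Gamma_k$ be the sum of the first $k$ terms of an independent sequence of i.i.d. unit exponential variables, with $\Gamma_0=0$. The smoothed capacity is $\widetilde K(s)=\Gamma_{K(s)}$.

**Lemma 1 (Linearization).** *Let $\Pi$ be a unit-rate Poisson process independent of $K$. For every continuous nondecreasing $M$ with $M(0)=0$,*
$$\mathbb E\sup_{s\ge0}\{\Pi(M(s))-K(s)\}=\mathbb E\sup_{s\ge0}\{M(s)-\widetilde K(s)\}.$$
*Consequently, a transparent policy has loss*

$$
J(q)=\int_0^H\lambda[R^*-R(q(s))]\,ds+\beta\,\mathbb E\sup_{s\ge0}\{M(s)-\widetilde K(s)\}.\tag{4}
$$

In (4), the policy no longer affects the law of the randomness. It enters the backorder term through a supremum of linear functions.

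### 4.1. Optimal transparent shipment policy

**Definition 2 (Constant-fee backlogs).** For $v\in[0,\beta]$, let
$$M_v(s)=\Lambda(v)(s\wedge H)+\lambda(s-H)^+,\qquad N_v=\sup_{s\ge0}\{M_v(s)-\widetilde K(s)\}.$$

The process $N_v$ is nonnegative, integrable and nonincreasing in $v$. Its mean is the long-run expected number of backorders under $q\equiv\Lambda(v)/\lambda$.

**Theorem 1 (Transport formula).** *In the model of §3, the following hold.*

1. *With the supremum taken over all couplings of $\widetilde K$ with a variable $V$ uniform on $[0,\beta]$,*
$$J^{\rm tr}=\sup_V\ \beta\,\mathbb E[N_V].$$
2. *The independent coupling bounds dynamic pricing:*
$$J^{\rm dyn}\ge C:=\int_0^\beta\mathbb E[N_v]\,dv.$$
3. *An optimal transparent policy with nondecreasing $q$ exists. A transparent policy is optimal if and only if, for almost every $s\le H$,*

$$
q(s)\in\arg\max_{0\le x\le1}\{R(x)-\beta\,\mathbb P(\sigma>s)\,x\},\tag{5}
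$$

*where $\sigma$ is the largest maximizer of $M(s)-\widetilde K(s)$ under that policy.*

Part 1 lets an adversary pair low fees with unfavorable outcomes, subject only to the uniform law of $V$. The best timetable loses exactly what this adversary can force. By part 2, the gain from dynamic pricing is at most the adversary's gain over independent pairing.

Problem (4) depends on $m$ and $T$ only through $H$ and the capacity law. A menu with $m$ paid options therefore has the same optimal curve as a two-option system with cycle length $mT$. Its fees are the sums (2) along that curve. The fee for a given deadline never falls as time passes, so waiting for a discount does not pay.

For valuations uniform on $[U_{\min},U_{\max}]$, condition (5) gives the fee increment
$$\tfrac12\big(U_{\max}+\beta\,\mathbb P(\sigma>s)\big),$$
truncated to that interval. Sales stop when $\mathbb P(\sigma>s)$ reaches $U_{\max}/\beta$.

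### 4.2. Quantile formula

The amount $\beta\,\mathbb E[N_\beta]$ is lost even if no early shipment is sold. Within a factor of two, the remaining loss depends only on the marginal laws of $N_v-N_\beta$.

**Theorem 2 (Quantile formula).** *In the model of §3, let*
$$z(v)=\inf\{y\ge0:\mathbb P(N_v-N_\beta>y)\le v/\beta\}.$$
*Then*
$$\int_0^\beta z(v)\,dv\ \le\ J^{\rm tr}-\beta\,\mathbb E[N_\beta]\ \le\ 2\int_0^\beta z(v)\,dv.$$

The corresponding part of the dynamic bound is $\int_0^\beta\mathbb E[N_v-N_\beta]\,dv$. Transparency thus replaces each mean by a newsvendor quantile. A retailer can estimate both integrals by simulating the $N_v$, without optimizing any policy.

### 4.3. Independent capacity

For independent capacity, define
$$g(\gamma)=-\ln\mathbb E\big[(1+\gamma)^{-K(1)}\big].$$
If $\Lambda(v)>0$, let $\nu(v)$ be the reciprocal of the positive root of $g(\gamma)=\Lambda(v)\gamma$. Otherwise let $\nu(v)=0$. Put
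$$C_\infty=\int_0^\beta\nu(v)\,dv,\qquad
\bar\ell=\frac1{C_\infty}\int_0^\beta\nu(v)\ln\frac\beta v\,dv,\qquad
\varepsilon_H=\mathbb E\sup_{s\ge H}(\lambda s-\widetilde K(s))^+.$$
The number $\bar\ell$ is a congestion-weighted average of the logarithmic penalty ratio.

**Theorem 3 (Logarithmic law).** *For independent capacity, $\bar\ell\ge1$ and*
$$J^{\rm dyn}\ge C_\infty-h\lambda R^*,$$
$$\bar\ell\,C_\infty-h\lambda R^*\ \le\ J^{\rm tr}\ \le\ \min\{2\bar\ell,\ \bar\ell+\ln\bar\ell+3\}\,C_\infty+\beta\varepsilon_H.$$
*Moreover, $\varepsilon_H\le\gamma^{-1}e^{-H(g(\gamma)-\lambda\gamma)}$ whenever $\gamma>0$ and $g(\gamma)>\lambda\gamma$.*

For compound Poisson capacity and large $H$, the ratio $J^{\rm tr}/C_\infty$ is therefore $\bar\ell$ up to a lower-order term on every instance. Dynamic pricing can realize the leading term of this gap.

**Corollary 1 (Worst case).** *Let $b\ge1$. Suppose capacity is compound Poisson and every positive value of $\psi$ is at least $\beta/b$. Then*
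$$J^{\rm tr}\le\big(\ln b+\ln(1+\ln b)+4\big)J^{\rm dyn}+\beta\varepsilon_H.$$
*For Poisson capacity and $U\equiv\beta/b$,*
$$\liminf_{\rho\uparrow1}\ \liminf_{H\to\infty}\ J^{\rm tr}/J^{\rm dyn}\ge1+\ln b.$$

### 4.4. Dynamic shipment policy

To determine the price of transparency on each instance, we also need a good dynamic policy. Assume Poisson capacity. Let $X_t(d)$ count unprocessed orders at time $t$ that are promised by $d$.

**Definition 3 (Slack rule).** A deadline $d\in(t,t+H]$ is *open* to rank $x$ if $\psi(x)>0$,
$$\kappa(d-t)\ge7\ln\frac\beta{\psi(x)},$$
and
$$X_{t-}(d')\le\tfrac12(1-\rho x)\,\kappa(d'-t)\quad\text{for every deadline }d'\in[d,t+H].$$
Set $q_t(d)$ equal to the measure of the ranks to which $d$ is open.

These ranks form an initial interval that grows with $d$, so the fees (2) implement the rule. With $\rho_v=\Lambda(v)/\kappa$, define
$$J^\times=\int_0^\beta\frac{\rho_v}{1-\rho_v}\ln\frac\beta v\,dv,\qquad
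J^+=\int_0^\beta\rho_v\Big(\frac1{1-\rho_v}+\ln\frac\beta v\Big)dv,$$
$$\eta=\Big(3\kappa H+\frac2{1-\rho}\Big)e^{-\kappa H(1-\rho)^2/4}.$$

**Theorem 4 (Product versus sum).** *For Poisson capacity,*
$$J^\times\le J^{\rm tr}\le2J^\times+\beta\eta,\qquad
\tfrac12J^+\le J^{\rm dyn}\le147J^++\beta\eta.$$
*The slack rule satisfies the dynamic upper bound. In addition,*
$$J^{\rm tr}\le\frac2{1-\rho_0}\,J^{\rm dyn}+\beta\eta.$$

A timetable must protect every promise against a rare large backlog. A dynamic policy observes the backlog and needs a separate margin only for capacity still to come.

For valuations uniform on $[0,U_{\max}]$, we have $\rho_0=\rho/2$. Hence $J^{\rm tr}\le4J^{\rm dyn}+\beta\eta$, however large the penalty is.

## 5. Numerical illustration

We evaluate the bounds for Poisson capacity and $\beta=8$.

First take two shipment options, valuations uniform on $[0,4]$, $\rho=0.9$ and $\kappa T=20{,}000$. Uncongested revenue is $18{,}000$ per cycle, and $\eta<10^{-16}$. Theorem 4 gives $3.07\le J^{\rm tr}\le6.15$, and inequality (9) in its proof gives $J^{\rm dyn}\ge1.97$. No dynamic policy gains more than $4.2$ per cycle over the best timetable.

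Next take $U\equiv2$ and $\rho=0.99$, so that paying demand nearly fills capacity. For large $H$, Theorem 4 gives $J^{\rm tr}\ge472$, whereas inequality (8) gives $J^{\rm dyn}\le238$. Transparency now multiplies the loss by at least $1.98$.

## 6. Concluding remarks

The optimal transparent loss is the value of a transport problem built from constant-fee backlogs. This holds for any number of shipment options and for correlated capacity. For Poisson capacity and a sufficiently long window, the product and sum laws determine the price of transparency within universal constants.

Three limitations remain. Our ratios compare losses rather than profits. For short cycles at high utilization, including the experiments of Mohring et al. (2023), the additive terms in §4.3–4.4 need not be small, and Theorems 1 and 2 are the relevant results. Finally, we determine the dynamic optimum only for Poisson capacity, and the constant 147 is not optimized.

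## Appendix A. Time-dependent customer demand

Suppose orders arrive at a positive $T$-periodic rate $\lambda(t)$ with mean $\lambda$. In the clock $t\mapsto\lambda^{-1}\int_0^t\lambda(r)\,dr$, the rate is constant. This change fixes the deadlines and commutes with shifts by $T$. It therefore preserves the shipment options, the policy classes and the periodicity of the capacity law.

Theorems 1 and 2 apply in the new clock. In particular, there is still an optimal policy whose fees rise through the day. Mohring et al. (2023) exclude this property from their extension to time-dependent demand.

## Appendix B. Proofs

### B.1. Linearization

**Proof of Lemma 1.** Condition on $K$. The function $K(s)$ is left-continuous and unbounded, so $s_k=\max\{s:K(s)\le k\}$ exists for every integer $k\ge0$. Put $m_k=M(s_k)$. The two suprema equal
$$\sup_k\{\Pi(m_k)-k\}\quad\text{and}\quad\sup_k\{m_k-\Gamma_k\}.$$
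By monotone convergence, it suffices to treat $k\le n$.

For $0\le a\le m_n$, let
$$Y_a=\max\{\Pi((a,m_k])-k:\ k\le n,\ m_k\ge a\}.$$
If only the Poisson points above $a$ are retained, the first maximum equals $Y_a^+$. Inserting a point at $a$ changes it to $(Y_a+1)^+$, an increase of $\mathbf 1\{Y_a\ge0\}$. Inserting the points from right to left gives
$$\max_{k\le n}\{\Pi(m_k)-k\}=\sum_{a\in\Pi\cap(0,m_n]}\mathbf 1\{Y_a\ge0\}.$$

The Mecke equation states that $\mathbb E\sum_{a\in\Pi}f(a,\Pi\setminus\{a\})=\int\mathbb Ef(a,\Pi)\,da$ for nonnegative measurable $f$ (Last and Penrose 2017, Theorem 4.1). The sum therefore has mean $\int_0^{m_n}\mathbb P(Y_a\ge0)\,da$.

The points above $a$ have the law of $(a+\Gamma_k)_{k\ge1}$. Hence
$$\mathbb P(Y_a\ge0)=\mathbb P\Big(\max_{k\le n}(m_k-\Gamma_k)\ge a\Big).$$
This maximum lies in $[0,m_n]$, so integration proves the identity.

Under a transparent policy, $A_d$ is a Poisson process with mean function $M$ on $[0,d]$. Letting $d\to\infty$ in (3) gives (4). ∎

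### B.2. The transport functional

Let $Z=(Z_v)_{0\le v\le\beta}$ be a jointly measurable function of $v$ and $\widetilde K$. Assume that it is nonnegative and nonincreasing in $v$, with $\mathbb EZ_0<\infty$. Define
$$\mathcal T(Z)=\sup_V\beta\,\mathbb E[Z_V],\qquad
z_Z(v)=\inf\{y\ge0:\mathbb P(Z_v>y)\le v/\beta\},\qquad
Q(Z)=\int_0^\beta z_Z.$$
For $v_j=j\beta/n$, $0\le j<n$, let
$$\mathcal T_n(Z)=\inf_{a\in\mathbb R^n:\ \min_ja_j=0}\Big\{\frac\beta n\sum_ja_j+\beta\,\mathbb E\max_j(Z_{v_j}-a_j)\Big\}.$$
Adding a constant to every $a_j$ leaves the objective unchanged, so the normalization is harmless.

**Lemma 2 (Transport functional).** *We have $\mathcal T_n(Z)\to\mathcal T(Z)$ and $Q(Z)\le\mathcal T(Z)\le2Q(Z)$.*

**Proof.** *Convergence.* For an integrable random vector $(\xi_j)_{j<n}$, Kantorovich duality gives
$$\max_I\mathbb E[\xi_I]=\inf_a\Big\{\frac1n\sum_ja_j+\mathbb E\max_j(\xi_j-a_j)\Big\}.$$
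The maximum is over couplings with a uniform index $I$ (Villani 2009, Theorem 5.10). Thus $\mathcal T_n=\max_I\beta\,\mathbb E[Z_{v_I}]$. Taking $I=\lfloor nV/\beta\rfloor$ shows that $\mathcal T\le\mathcal T_n$.

Conversely, given $I$, draw $V$ uniformly from $[v_{I-1},v_I]$ if $I\ge1$, and from $[v_{n-1},\beta]$ if $I=0$. Then $V$ is uniform and $Z_V\ge Z_{v_I}-Z_0\mathbf 1\{I=0\}$. Consequently,
$$0\le\mathcal T_n-\mathcal T\le\beta\sup_{\mathbb P(A)=1/n}\mathbb E[Z_0;A]\longrightarrow0.$$

*Lower bound.* For a normalized vector $a$, put $Y=\max_j(Z_{v_j}-a_j)\ge0$. Let $Y^\downarrow(p)=\inf\{y\ge0:\mathbb P(Y>y)\le p\}$. For $v\in[v_j,v_j+\beta/n)$, we have $Z_v\le Y+a_j$, and hence $z_Z(v)\le Y^\downarrow(v/\beta)+a_j$. Integration gives $Q\le\beta\,\mathbb EY+\frac\beta n\sum_ja_j$. Thus $Q\le\mathcal T_n$ for every $n$.

*Upper bound.* For $y\ge0$, let $w(y)=|\{v:z_Z(v)>y\}|$. The function $z_Z$ is nonincreasing. For $v\in(w(y),\beta]$ and any coupling,
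$$\mathbb P(Z_V>y)\le\mathbb P(V<v)+\mathbb P(Z_v>y)\le2v/\beta.$$
Hence $\beta\,\mathbb P(Z_V>y)\le2w(y)$, which also holds if $w(y)=\beta$. Integrating over $y$ gives $\beta\,\mathbb E[Z_V]\le2Q$. ∎

### B.3. General capacity (Theorems 1 and 2)

**Proof of Theorem 1.** *Part 1.* Take any measurable $q:(0,H]\to[0,1]$ and define $J(q)$ by (4). Put
$$a(v)=\int_0^H(\Lambda(v)-\lambda q(s))^+ds.$$
Then $M\ge M_v-a(v)$, so $\sup_s(M-\widetilde K)\ge N_v-a(v)$ for all $v$ simultaneously. By (1), every uniform $V$ satisfies

$$
J(q)\ge\beta\,\mathbb E[a(V)]+\beta\,\mathbb E[N_V-a(V)]=\beta\,\mathbb E[N_V].\tag{6}
$$

For the converse, take a normalized $a\in\mathbb R^n$ and set
$$M=\max_j(M_{v_j}-a_j).$$
This function starts at zero. It is convex on $[0,H]$ with slopes in $[0,\Lambda(0)]$, and has slope $\lambda$ afterwards. It is therefore the profile of a nondecreasing $q=M'/\lambda$, which is a transparent policy. Interchanging maxima gives
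$$\sup_s(M-\widetilde K)=\max_j(N_{v_j}-a_j).$$
For $v\ge v_j$, convexity gives
$$\int_0^H(\Lambda(v)-M')^+\le\int_0^H(\Lambda(v_j)-M')^+=\max_{s\le H}\{\Lambda(v_j)s-M(s)\}\le a_j.$$
By the equality case of (1), lost revenue is at most $\frac\beta n\sum_ja_j$. Thus $J^{\rm tr}\le\mathcal T_n(N)$, and Lemma 2 completes the argument.

*Part 2.* Fix a dynamic policy. On the same sample path, let $B_d^v$ be the backorders under $q\equiv\Lambda(v)/\lambda$. Let $D_d^v$ count the customers whom that constant policy promises by $d$ but the dynamic policy does not. Equation (3) gives $B_d\ge B_d^v-D_d^v$. Predictability gives
$$\mathbb E[D_d^v]=\mathbb E\int_{(d-H)^+}^d(\Lambda(v)-\lambda q_t(d))^+dt.$$
By (1),
$$L_d\ge\int_0^\beta\mathbb E[D_d^v+B_d]\,dv\ge\int_0^\beta\mathbb E[B_d^v]\,dv.$$
The right side increases to $C$ by Lemma 1.

*Part 3.* Part 1 supplies a minimizing sequence of nondecreasing policies. By Helly's selection theorem, a subsequence converges pointwise. The profiles and lost revenues converge, and Fatou's lemma applies to the supremum in (4). The limit is therefore optimal.

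By (6), an optimal policy minimizes (4) over all measurable $q$. In the notation of B.1, the supremum in (4) is $\max_k\{M(s_k)-\Gamma_k\}$. Its terms tend to $-\infty$ by stability and the law of large numbers. They are almost surely distinct, so there is a unique maximizing index $k^*$, and $\sigma=s_{k^*}$.

Any two profiles differ by at most $\lambda H$. A sufficiently small step from $q$ towards another policy $\hat q$ thus leaves $k^*$ unchanged. By bounded convergence, the expected supremum has directional derivative
$$\lambda\int_0^H\mathbb P(\sigma>s)\,(\hat q(s)-q(s))\,ds.$$
Both terms of (4) are convex. Hence $q$ is optimal exactly when it minimizes lost revenue plus $\beta$ times this linear functional. Pointwise minimization gives (5). ∎

**Proof of Theorem 2.** Let $Z_v=N_v-N_\beta$. Theorem 1 gives $J^{\rm tr}=\beta\,\mathbb E[N_\beta]+\mathcal T(Z)$. Apply Lemma 2. ∎

### B.4. Independent capacity (Theorem 3 and Corollary 1)

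**Proof of Theorem 3.** Since $g(\gamma)=-\ln\mathbb Ee^{-\gamma\widetilde K(1)}$, the function $g$ is strictly concave with $g'(0)=\kappa$. It grows at most logarithmically. Thus $g(\gamma)/\gamma$ decreases from $\kappa$ to zero, and $\nu$ is well defined and nonincreasing. Chebyshev's integral inequality gives $\bar\ell\ge1$.

Let $Z_v=\sup_s\{\Lambda(v)s-\widetilde K(s)\}$. Then
$$Z_v\le N_v\le Z_v+\sup_{s\ge H}(\lambda s-\widetilde K(s))^+,$$
so $\mathcal T(Z)\le J^{\rm tr}\le\mathcal T(Z)+\beta\varepsilon_H$.

In the slotted case, these suprema may be taken over integers. In the compound Poisson case, we use right-continuous versions, which does not change them. If $\Lambda(v)=0$, then $Z_v=0$. Otherwise $\exp\{(\Lambda(v)s-\widetilde K(s))/\nu(v)\}$ is a martingale tending to zero. The overshoot of $\Lambda(v)s-\widetilde K(s)$ over a level is at most $h\Lambda(v)$. Optional stopping gives

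$$
e^{-(y+h\Lambda(v))/\nu(v)}\le\mathbb P(Z_v>y)\le e^{-y/\nu(v)},\qquad y\ge0.\tag{7}
$$

It follows that $\mathbb EZ_v\ge\nu(v)-h\Lambda(v)$ and
$$\nu(v)\ln(\beta/v)-h\Lambda(v)\le z_Z(v)\le\nu(v)\ln(\beta/v).$$
Since $\int_0^\beta\Lambda=\lambda R^*$, Theorem 1 and Lemma 2 give both lower bounds and the upper factor $2\bar\ell$.

For the other factor, (7) shows that any event $A$ of probability $p$ satisfies
$$\mathbb E[Z_v;A]\le\int_0^\infty\min\{p,e^{-y/\nu(v)}\}\,dy=\nu(v)\,p\,(1+\ln(1/p)).$$
Put $\delta=1/\bar\ell$, $w_j=\beta(1+\delta)^{-j}$, and
$$G(v)=\nu(v)\big(1+\ln(1/\delta)+\ln(\beta/v)\big).$$
The event $\{w_j<V\le w_{j-1}\}$ has probability $\delta w_j/\beta$, and $Z_V\le Z_{w_j}$ on it. Also, $G$ is nonincreasing and $\delta w_j=(1+\delta)(w_j-w_{j+1})$. Therefore
$$\beta\,\mathbb E[Z_V]\le\sum_{j\ge1}\delta w_jG(w_j)\le(1+\delta)\int_0^\beta G=(1+1/\bar\ell)(1+\ln\bar\ell+\bar\ell)\,C_\infty.$$
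Because $1+\ln\bar\ell\le\bar\ell$, this is at most $(\bar\ell+\ln\bar\ell+3)C_\infty$.

Finally, if $g(\gamma)>\lambda\gamma$, then $e^{\gamma(\lambda s-\widetilde K(s))}$ is a supermartingale. The maximal inequality from time $H$ gives
$$\mathbb P\Big(\sup_{s\ge H}(\lambda s-\widetilde K(s))>y\Big)\le e^{-\gamma y-H(g(\gamma)-\lambda\gamma)}.$$
Integrate over $y\ge0$. ∎

**Proof of Corollary 1.** The function $\nu$ is constant on $[0,\beta/b)$. Each nonempty set $\{v:\nu(v)>y\}$ is thus an initial interval of length $w\ge\beta/b$. On it,
$$\int_0^w\ln(\beta/v)\,dv=w(1+\ln(\beta/w))\le w(1+\ln b).$$
Integrating over $y$ gives $\bar\ell\le1+\ln b$. Theorem 3 with $h=0$ gives the upper bound.

Now take Poisson capacity and $U\equiv\beta/b$. Here $g(\gamma)=\kappa\gamma/(1+\gamma)$, so Theorem 3 gives
$$J^{\rm tr}\ge(1+\ln b)\,\frac{U\rho}{1-\rho}.$$
Consider the dynamic policy that sees total backlog $X$, puts $\tau=(X+1)/\kappa$, and sets $q_t(d)=\mathbf 1\{d-t\ge\tau\}$.

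Its backorders are no greater than under first-come-first-served processing. Under that discipline, the sojourn time $W$, given $X$, is gamma distributed with mean $\tau$ and variance $(X+1)/\kappa^2$. An order placed at $d-s$ loses revenue $U$ only if $s<\tau$. It is a backorder at $d$ only if $\tau\wedge H\le s<W$.

The law of $X$ increases stochastically to its stationary geometric law, with $\mathbb E[X+1]=1/(1-\rho)$. Integrating over $s$ and using dominated convergence as $d\to\infty$ gives
$$J^{\rm dyn}\le\lambda U\,\mathbb E[\tau]+\beta\lambda\,\mathbb E(W-\tau\wedge H)^+.$$
Since $\mathbb E[(W-\tau)^+\mid X]\le\sqrt{X+1}/(2\kappa)$, Jensen's inequality yields

$$
\limsup_{H\to\infty}J^{\rm dyn}\le\frac{U\rho}{1-\rho}+\frac{\beta\rho}{2\sqrt{1-\rho}}.\tag{8}
$$

Divide and let $\rho\uparrow1$. ∎

### B.5. Poisson capacity (Theorem 4)

**Proof of Theorem 4.** Rescale time so that $\kappa=1$ and $\lambda=\rho$. Then $\nu(v)=\rho_v/(1-\rho_v)$ and $J^\times=\bar\ell C_\infty$. Put
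$$S=\int_0^\beta\rho_v\ln(\beta/v)\,dv,\qquad\zeta=e^{-H(1-\rho)^2/4},$$
so that $J^+=C_\infty+S$. For ranks with $\psi(x)>0$, write $u(x)=1-\rho x$ and $\ell(x)=\ln(\beta/\psi(x))$. Integrating over these ranks, Fubini's theorem gives
$$C_\infty=\lambda\int\frac{\psi}{u^2}\,dx,\qquad S=\lambda\int\psi(1+\ell)\,dx.$$

*Part 1: Transparent policies.* In Theorem 3, choose $1+\gamma=\rho^{-1/2}$. Then
$$\varepsilon_H\le\frac{\sqrt\rho}{1-\sqrt\rho}\,e^{-H(1-\sqrt\rho)^2}\le\frac{2\zeta}{1-\rho}\le\eta.$$
This proves the bounds on $J^{\rm tr}$.

*Part 2: Dynamic lower bound.* Theorem 3 gives $J^{\rm dyn}\ge C_\infty$.

An order placed at $d-s$ and promised by $d$ is a backorder if no capacity appears before $d$. This event has probability $e^{-s}$ and is independent of the history. Setting $q_{d-s}(d)=1$ for $s>H$, we obtain
$$\mathbb EB_d\ge\int_0^d\lambda\,\mathbb E[q_{d-s}(d)]\,e^{-s}ds.$$
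With $c=\beta e^{-s}$, inequality (1) gives
$$\lambda[R^*-R(q)]+c\lambda q\ge\int_0^c\Lambda(v)\,dv.$$
For $s>H$, the penalty term $c\lambda$ alone satisfies this bound. Integrating over $s$ and letting $d\to\infty$ shows that

$$
J^{\rm dyn}\ge\max\{C_\infty,S\}\ge J^+/2.\tag{9}
$$

Since $J^\times\le S/(1-\rho_0)$, this also proves the last claim of the theorem.

*Part 3: Backlog under the slack rule.* Fix a deadline $d$ and $u\in[1-\rho,1]$. Put $t_0=(d-H)^+$ and
$$Y_t=X_t(d)-u(d-t)/4,\qquad t_0\le t\le d.$$
At $t_0$, all waiting orders are due by $d$. The total backlog is stochastically at most its stationary geometric law, and is zero if $t_0=0$. Therefore $\mathbb P(Y_{t_0}>0)\le\rho^{uH/4}\le\zeta$.

While $Y_{t-}>0$, every capacity unit reduces $X_t(d)$. Moreover, an order can join only if $u(x)>u/2$. Customers with this property form a Poisson process $A$ of rate at most $1-u/2$. When $Y$ leaves $(-\infty,0]$, its value is at most one. Considering its last exit gives, on $\{Y_{t_0}\le0\}$,
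$$Y_t\le1+\sup_{t_0\le r\le t}\{A((r,t])-K((r,t])+u(t-r)/4\}.$$
For $\theta=u/5$,
$$(1-u/2)(e^\theta-1)+e^{-\theta}-1+u\theta/4\le\tfrac54\theta^2-u\theta/4=0.$$
The exponential maximal inequality, applied backwards from $t$, gives

$$
\mathbb P\big(X_t(d)>u(d-t)/4+1+y\big)\le e^{-uy/5}+\zeta.\tag{10}
$$

This holds trivially for $y<0$ as well.

*Part 4: Lost revenue.* Fix a rank $x$ with $\psi(x)>0$, and abbreviate $u=u(x)$ and $\ell=\ell(x)$. Let $t=d-s\ge0$, where $7\ell\le s\le H$. Almost surely there is no jump at $t$. If $d$ is closed to this rank, some deadline $d'\in[d,t+H]$ has $X_t(d')>u(d'-t)/2$.

Put $r_k=(3/2)^ks$. For each $k\ge0$ with $r_k\le H$, let $d_k$ be the last deadline satisfying $d_k-t\le\min\{r_{k+1},H\}$. For the index with $r_k\le d'-t<r_{k+1}$,
$$X_t(d_k)\ge X_t(d')>ur_{k+1}/3\ge u(d_k-t)/4+ur_{k+1}/12.$$
By (10) and a union bound, the probability that $d$ is closed is at most
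$$\sum_{k\ge0:\ r_k\le H}\big(e^{1/5}e^{-u^2r_{k+1}/60}+\zeta\big).$$
Integrate over $s$, including the interval $s<7\ell$. The expected time for which $d$ is closed to rank $x$ is at most
$$7\ell+120e^{1/5}/u^2+3H\zeta.$$
We have $120e^{1/5}<147$ and $\lambda\int\psi\,dx\le\beta$. Lost revenue at deadline $d$ is therefore at most

$$
7\lambda\int\psi\ell\,dx+147C_\infty+3\beta H\zeta.\tag{11}
$$

*Part 5: Backorders.* Suppose some order promised by $d$ arrives after $t_0$. If the last one has rank $x$ and arrives at $d-s$, then $s\ge7\ell(x)$ and
$$B_d\le\big(s/2+1-K((d-s,d])\big)^+.$$
Using $y^+\le2^y/(e\ln2)$, we get, for fixed $s$,
$$\mathbb E(s/2+1-K(s))^+\le\frac2{e\ln2}\,e^{-(1-\ln2)s/2}\le\frac87e^{-s/7}.$$
Bound the last order's term by the sum over all customers with $\psi(x)>0$ and $s\ge7\ell(x)$. Customers are independent of capacity, so this case contributes at most
$$\lambda\int\!\!\int_{7\ell(x)}^\infty\tfrac87e^{-s/7}\,ds\,dx=\frac{8\lambda}\beta\int\psi\,dx$$
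to $\mathbb EB_d$.

If no such order arrives, then $B_d=(X_{t_0}(d)-K((t_0,d]))^+$. This is zero when $t_0=0$. Otherwise the geometric bound and independence bound its contribution by
$$\mathbb E\sum_{j\ge1}\rho^{K(H)+j}=\frac\rho{1-\rho}\,e^{-H(1-\rho)}\le\frac{2\zeta}{1-\rho}.$$
Adding the two penalty contributions to (11) gives, for every deadline,
$$L_d\le147C_\infty+8S+\beta\eta\le147J^++\beta\eta.\qquad∎$$
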